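\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assm}[theorem]{Assumption}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sT}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{Sampling with many collective variables: Relative error in polynomial time
for arithmetic progressions in dense random sets}
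\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a subset of $\{1,\dots,n\}$ contain each point independently, with probabilities
bounded away from $0$ and $1$. For every fixed $k$, we give a polynomial-time algorithm that
estimates the upper and lower tails of its number of $k$-term arithmetic progressions to
relative error, and an exact sampler for the conditioned set that runs in expected polynomial
time. The threshold may be any value at distance $\Omega(n^2)$ from the far end of the tail.
We also prove that the logarithm of the tail probability equals its mean-field value up to
$O(\log n)$. The same holds for every fixed linear pattern of finite complexity, and for the
associated Gibbs measures at every fixed temperature.

These results come from a general theorem on umbrella sampling whose cost is polynomial in the
number of collective variables. It applies to bounded-degree polynomial statistics with pair
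interactions of order $1/n$, given bounded linear collective variables that determine their
Hessians up to a small constant. For linear patterns we construct such variables from the
inverse theorem for the Gowers norms. Running times are in real arithmetic, and their
exponents depend on the fixed parameters.
\end{abstract}

\tableofcontents

\section{Introduction}

Tail probabilities and partition functions are both expectations
\[
Z=\pi[w]=\sum_x \pi(x)\,w(x)
\]
of a non-negative observable $w$ that is concentrated where the distribution $\pi$ has very
little mass. To estimate $Z$ within a factor $e^{\pm\epsilon}$, an algorithm must find every
way in which the rare event is likely to happen and weigh these ways against each other.

Lee, Santana-Gijzen and Weare \cite{LSW26} give non-asymptotic guarantees for this task when
one is handed a collective variable (CV) map with rapidly mixing fibers. Two difficulties
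remain. The map has to come from somewhere, and the cost is exponential in its dimension $d$.
Both are serious when the event can be caused by many different structures.

Arithmetic progressions are a standard example. A set can have an unusual number of
progressions because it is biased towards an interval, a residue class, or a Bohr set of any
frequency. For progressions of length at least four, quadratic and higher-order structure also
matters. We overcome both difficulties for this problem at constant density. We show that, for
weakly interacting statistics, umbrella sampling can be run with polynomially many CVs at
polynomial cost. We then construct the CVs, so that the final theorem has no hypothesis on
mixing or on the shape of the conditioned set. We first review the three lines of work
involved.

\paragraph{Umbrella sampling.}
Umbrella sampling \cite{TV77} multiplies the target by window functions that restrain the CVs,
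samples each window, and recombines the results. The analysis in \cite{LSW26} concerns the
eigenvector method of \cite{TVWD16}, with Gaussian windows on a lattice in $\R^d$. On the
discrete cube, the closest result is that of Koehler, Lee and Risteski \cite{KLR22}. They
sample Ising models whose interaction matrix has boundedly many outlying eigenvalues, using a
grid in the outlying directions. That method relies on the Hamiltonian being quadratic, so that
its unstable directions are the same everywhere.

We keep the Gaussian windows of \cite{LSW26} and the spectral splitting of \cite{KLR22}, but
apply them locally. The $d$ variables are read only to constant precision. This selects one of
$(nd)^{O(1)}$ convex charts, and each chart has its own bounded number of unstable directions.

\paragraph{Nonlinear large deviations.}
Chatterjee and Dembo \cite{CD16} and Eldan \cite{Eld18} approximate $\log Z$ by a variational
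problem over product measures, called the mean-field value. The upper tail for three-term
progressions is treated in \cite{CD16}. Bhattacharya, Ganguly, Shao and Zhao \cite{BGSZ20}
reached every length by using the inverse theorem for the Gowers norms, an idea that we borrow.
Bri\"et and Gopi \cite{BG20} obtained a power saving for every length. Sparse upper and lower
tails are studied in \cite{HMS22,KS23}.

These works allow the density to tend to zero, which we do not. At constant density, however,
their error bounds for $\log Z$ grow at least like a power of $n$. Ours is $O(\log n)$, the
order already present for the binomial distribution. Logarithmic errors were known for
quadratic Hamiltonians of bounded rank \cite{Eld20}.

\paragraph{Relative error guarantees and rare event analysis.}
Importance sampling from a mixture of exponential tilts goes back to Sadowsky and Bucklew
\cite{SB90}. For triangle counts in dense random graphs, Bhamidi, Hannig, Lee and Nolen
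\cite{BHLN15} find tilts that are optimal on the exponential scale in part of the phase
diagram. This criterion still permits superpolynomially many samples. Variational algorithms
for dense Markov random fields approximate $\log Z$ with an additive error that grows with $n$
\cite{JKM18}. Efficient samplers under triangle constraints are known in certain sparse
regimes \cite{JPPS24,LPY26}. To our knowledge, no polynomial-time relative-error algorithm
covering the large deviation range at constant density was known for progressions, even of
length three.

\subsection{Problem Statement \& Assumptions}

Write $[n]=\{1,\dots,n\}$. For $m\in[0,1]^n$, let $\xi_m$ be the product measure on $\{0,1\}^n$
with mean $m$. The reference distribution is $\pi=\xi_p$, where $p\in[p_0,1-p_0]^n$ is part of
the input and $p_0>0$ is fixed. Let
\[
I(m)=\sum_i\Big(m_i\log\frac{m_i}{p_i}+(1-m_i)\log\frac{1-m_i}{1-p_i}\Big).
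\]
For $m\in(0,1)^n$ we have $\partial_iI(m)=\logit m_i-\logit p_i$ and
\begin{equation}\label{e:lr}
\log\frac{\pi(x)}{\xi_m(x)}=-I(m)-\ip{\nabla I(m)}{x-m}.
\end{equation}

The observable depends on $x$ through statistics $g=(g_1,\dots,g_J)$. Each is a multilinear
polynomial of degree at most $k$, given by its coefficients. We write $|\cdot|$ for the
Euclidean norm and $\|\cdot\|_\infty$ for the supremum of a function over $[0,1]^n$.

\begin{assm}[Weak pair interactions]\label{a:weak}
There is $\beta\ge1$ such that, for all $\alpha\in[J]$ and $i,j\in[n]$,
\[
\|g_\alpha\|_\infty\le\beta n,\qquad \|\partial_ig_\alpha\|_\infty\le\beta,\qquad
\|\partial_{ij}g_\alpha\|_\infty\le\frac\beta n,\qquad
\sum_l\|\partial_{ijl}g_\alpha\|_\infty\le\frac\beta n .
\]
\end{assm}

The polynomials need not be dense. The progression count has only $O(n^2)$ monomials, whatever
its degree. The next assumption takes the place of mixing on fibers.

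\begin{assm}[The CV map controls curvature, with parameters $\eta,\rho$]\label{a:cv}
We are given $\theta_1,\dots,\theta_d\in[-1,1]^n$ with $d\ge1$. The map
$\theta(z)=(\ip{\theta_\mu}{z}/n)_{\mu\in[d]}$ satisfies, for all $z,z'\in[0,1]^n$ and
$\alpha\in[J]$,
\[
|\theta(z)-\theta(z')|_\infty\le\eta
\quad\Longrightarrow\quad
\|\nabla^2g_\alpha(z)-\nabla^2g_\alpha(z')\|_{\op}\le\rho .
\]
\end{assm}

Lipschitz constants on $\R^J$ refer to the $\ell_1$ norm. For $h:\R^J\to\R$, the mean-field
value is
\[
V(h)=\max_{m\in[0,1]^n}\big[h(g(m))-I(m)\big].
\]

\begin{assm}[Regularity of the observable]\label{a:w}
Let $\lambda\ge1$ and let $h:\R^J\to\R$ be $\lambda$-Lipschitz. The observable has one of two
forms.
\begin{enumerate}
\item (Log-Lipschitz) $w(x)=e^{h(g(x))}$. We then set $V_w=V(h)$ and $\bar h=h$.
\item (Indicator) $w(x)=e^{h(g(x))}\one\{u(g(x))\ge t\}$, where $u$ is $1$-Lipschitz and
\[
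\varphi(\tau)=\min\{I(m)-h(g(m)):m\in[0,1]^n,\ u(g(m))\ge\tau\}
\]
is finite and $\lambda$-Lipschitz on $(-\infty,t+\sqrt n]$. We then set $V_w=-\varphi(t)$ and
$\bar h=h-\lambda(t-u)_+$.
\end{enumerate}
\end{assm}

In both cases $\bar h$ is $2\lambda$-Lipschitz and $w\le e^{\bar h\circ g}$. No convexity is
assumed, and $\lambda$ may be any constant.

\subsection{Algorithm}\label{s:alg}

Set
\begin{equation}\label{e:const}
b=2\lambda J\beta,\qquad \rho=\frac1{1200\lambda^2J^2\beta},\qquad
r_0=\frac{J\beta^2}{\rho^2},\qquad C_0=b+br_0+9b^2 .
\end{equation}

\paragraph{Charts.}
Let $\mathcal D$ consist of $0$ and the vectors $\pm\theta_\mu\one_{[i]}$ for $\mu\in[d]$ and
$i\in[n]$. Here $\theta_\mu\one_{[i]}$ is $\theta_\mu$ with the coordinates after the $i$th set
to zero. A \emph{center} is a vector obtained from $0$ by $\lceil16/\eta^2\rceil$ steps
\[
z\leftarrow\clip\big(z+\tfrac\eta4\vartheta\big),\qquad \vartheta\in\mathcal D,
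\]
where $\clip$ is the projection onto $[0,1]^n$. The \emph{chart} of a center $z$ is the polytope
\[
K_z=\{m\in[0,1]^n:\ip{\vartheta}{m-z}\le\eta n/4\text{ for all }\vartheta\in\mathcal D\}.
\]

\paragraph{Windows.}
Given a center $z$, let $\Lambda_\alpha$ be the part of the spectral decomposition of
$\nabla^2g_\alpha(z)$ with eigenvalues of modulus greater than $\rho$. Let $P$ be an
$r\times n$ matrix whose rows are an orthonormal basis for the sum of the ranges of the
$\Lambda_\alpha$. Since $\|\nabla^2g_\alpha(z)\|_F\le\beta$, we have $r\le r_0$.

A \emph{window} is a triple $\omega=(z,y,s)$, where $y\in\Z^r$, $|y|_\infty\le\sqrt n+1$, and
$s$ lies in the grid $\mathcal S=\frac{2\lambda}n\{-n,\dots,n\}^J$. For such a window put
\[
G=\sum_\alpha s_\alpha g_\alpha,\qquad \Lambda=\sum_\alpha s_\alpha\Lambda_\alpha,\qquad
\psi(x)=e^{-\frac b2|Px-y|^2},\qquad F_\omega=G-I+\log\psi .
\]
Lemma~\ref{l:concave} shows that $F_\omega$ is strongly concave on $K_z$. Let $m_\omega$ be its
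maximizer on $K_z$ and $\Phi_\omega$ its maximum. Let $M$ be the number of windows.

\paragraph{Proposals.}
For $m\in[0,1]^n$ and $x\in\{0,1\}^n$, write
\[
v=x-m,\qquad m^{(j)}=(x_1,\dots,x_j,m_{j+1},\dots,m_n).
\]
For a window $\omega$, take $m=m_\omega$ and define the strictly lower triangular matrix
$L=L(x)$ by
\begin{equation}\label{e:L}
L_{ij}=\partial_{ij}G(m^{(j-1)})-\Lambda_{ij}\qquad(i>j).
\end{equation}
Its $j$th column $L_j$ depends only on $x_1,\dots,x_{j-1}$.

\begin{algo}[Sampling with feedback]\label{alg:feedback}
Set $\gamma_0=0\in\R^n$. For $i=1,\dots,n$:
\begin{enumerate}
\item Compute $a_i=\sum_{j<i}L_{ij}v_j$ and $c_i=\ip{\gamma_{i-1}}{L_i}$.
\item Draw $x_i\in\{0,1\}$ with log-odds $\logit m_i+a_i+c_i$.
\item Set $v_i=x_i-m_i$ and $\gamma_i=\gamma_{i-1}+(v_i-c_i)L_i$.
\end{enumerate}
\end{algo}

Let $Q_\omega$ be the law of the output, and let $q=M^{-1}\sum_\omega Q_\omega$. Each
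$Q_\omega(x)$ is a product of $n$ explicit factors, so $q(x)$ can be evaluated.

\begin{algo}[The estimator]\label{alg:main}
\leavevmode
\begin{enumerate}
\item With $\nu$ ranging over the points of $\Z^J$ with $|\nu|_\infty\le\beta n+1$, compute
\[
\widehat V=\max_{z,y,\nu}\ \min_{s\in\mathcal S}\big[\bar h(\nu)-\ip s\nu+\Phi_{(z,y,s)}\big],
\qquad \widehat Z=Me^{C_0+\widehat V}.
\]
\item Draw $X_1,\dots,X_N$ independently from $q$, and compute
$R_i=\pi(X_i)w(X_i)/(\widehat Zq(X_i))$.
\item Return $\bar Z=\widehat Z\cdot\frac1N\sum_iR_i$.
\end{enumerate}
To sample instead, accept each $X_i$ with probability $R_i$ and stop at the first acceptance.
\end{algo}

\subsection{Main theorems}

Running times count operations on real numbers. We treat the following as exact
polynomial-time primitives: evaluating $h$, $u$, $\exp$ and $\log$, tossing a biased coin,
diagonalizing a symmetric matrix, and maximizing a strongly concave function over an explicit
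polytope.

\begin{theorem}[Many collective variables]\label{t:general}
Fix $J,k,\beta,\lambda,p_0$ and $\eta>0$, and let $\rho$ be as in \eqref{e:const}. There are
$C$ and $n_0$, depending only on these constants, such that the following holds whenever
$n\ge n_0$ and Assumptions~\ref{a:weak}, \ref{a:cv} and \ref{a:w} are satisfied.
\begin{enumerate}
\item $|\log\pi[w]-V_w|\le C\log(nd)$.
\item For $\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:main} with a suitable $N$ runs in time
$(nd)^C\epsilon^{-2}\log(2/\delta)$, and with probability at least $1-\delta$,
\[
|\log\bar Z-\log\pi[w]|\le\epsilon .
\]
\item The sampling version returns an exact sample from $\pi w/\pi[w]$ in expected time
$(nd)^C$.
\end{enumerate}
\end{theorem}

A \emph{linear pattern of finite complexity} is a subspace $W\subseteq\mathbb Q^k$ on which the
$k$ coordinate functions are nonzero and pairwise non-proportional. If $D=\dim W$, its
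normalized count is
\[
g_W(x)=n^{1-D}\sum_{\substack{(i_1,\dots,i_k)\in W\cap[n]^k\\ i_1,\dots,i_k\text{ distinct}}}
x_{i_1}\cdots x_{i_k}.
\]
Examples are $k$-term progressions, Schur triples $i_1+i_2=i_3$, additive quadruples
$i_1+i_2=i_3+i_4$, and the size of the set.

\begin{theorem}[Linear patterns]\label{t:patterns}
Fix linear patterns $W_1,\dots,W_J$ of finite complexity and constants
$\lambda,p_0,\kappa>0$. Let $g_\alpha=g_{W_\alpha}$, let $h$ be $\lambda$-Lipschitz, and let
$w$ be one of
\[
e^{h\circ g},\qquad
e^{h\circ g}\,\one\{g_1\ge t\}\ \text{ with }t\le g_1(\one)-\kappa n,\qquad
e^{h\circ g}\,\one\{g_1\le t\}\ \text{ with }t\ge\kappa n .
\]
Let $V_w$ be the maximum of $h(g(m))-I(m)$ over those $m\in[0,1]^n$ that satisfy the
corresponding constraint on $g_1(m)$. For all large $n$ and all $p\in[p_0,1-p_0]^n$, the three
conclusions of Theorem~\ref{t:general} hold with $nd$ replaced by $n$. The algorithm builds its
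own CV map.
\end{theorem}

With $h=0$ this covers both tails of the number of $k$-term progressions. With $h$ linear it
covers Gibbs measures whose couplings have any sign and any fixed strength. The variational
problem may have many optimizers, and they may be degenerate.

Theorem~\ref{t:general} also applies to the dense associative memories of Krotov and Hopfield
\cite{KH16}, where the CVs are the overlaps with the stored memories.

\begin{corollary}[Associative memories]\label{c:memory}
Fix an integer $k\ge4$ and constants $B,\lambda$. Let $\theta_1,\dots,\theta_d\in\{\pm1\}^n$,
with $d\le n^B$, satisfy $\sum_\mu|\ip{\theta_\mu}\sigma/n|^{k-3}\le B$ for all
$\sigma\in[-1,1]^n$. Consider the weights
$\exp\big(\lambda n\sum_\mu(\ip{\theta_\mu}\sigma/n)^k\big)$ on $\{\pm1\}^n$. Their sum can be
estimated within a factor $e^{\pm\epsilon}$, with probability $1-\delta$, in time
$n^{O(1)}\epsilon^{-2}\log(2/\delta)$. The Gibbs measure can be sampled exactly in expected
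time $n^{O(1)}$.
\end{corollary}

For $k\ge5$, Bessel's inequality gives the hypothesis for any orthogonal memories, so $d$ can
be as large as $n$.

\paragraph{Theory vs.\ practice.}
The theorems have the following limits.
\begin{enumerate}
\item \textbf{Exponents.} The constant $C$ is very large. In Theorem~\ref{t:patterns}, the
algorithm also contains a finite list of nilmanifolds that depends on the fixed parameters.
\item \textbf{Density and thresholds.} The constants $p_0$ and $\kappa$ are fixed. We do not
treat sparse random sets, and we do not count progression-free sets.
\item \textbf{Relation to the eigenvector method.} Our proposals have known normalizations, so
no overlap matrix is needed. Our state space and hypotheses differ from those of \cite{LSW26},
and Theorem~\ref{t:general} does not contain their theorem.
\end{enumerate}

\section{Proof overview}

\paragraph{Error decomposition.}
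Section~\ref{s:error} reduces estimation and sampling to two inequalities: a pointwise bound
$\pi w\le\widehat Zq$, and a lower bound $\pi[w]\ge(nd)^{-C}\widehat Z$.

\paragraph{CV space quantities.}
A grid in $[-1,1]^d$ has exponentially many cells, but the image of the cube under $\theta$ is
much smaller. Section~\ref{s:charts} covers the cube by polynomially many charts. On each chart
the Hessian is nearly constant, so a Gaussian restraint in boundedly many directions makes the
mean-field problem concave. Covering by convex sets is also central to the large deviation
bounds of Cook and Dembo \cite{CoD20}.

\paragraph{Sampling within a window.}
We expand the logarithm of the window density, relative to $\xi_{m_\omega}$, around $m_\omega$.
By convexity of the chart, the linear term is non-positive even when $m_\omega$ lies on the
boundary. What is left is $v^{\sT}Lv$. This is typically of order one, but it is not uniformly
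bounded. Section~\ref{s:window} shows that the feedback in Algorithm~\ref{alg:feedback}
compensates for it at every vertex of the cube in the chart.

\paragraph{Log-Lipschitz and indicator observables.}
In Section~\ref{s:LL}, a duality argument assigns to each $x$ a tilt $s$ whose window has
weight at most a constant times $e^{V(\bar h)}$. A small-ball estimate gives the matching lower
bound. Section~\ref{s:ind} replaces a hard constraint by an exact penalty.

\paragraph{Constructing the CV map.}
In Section~\ref{s:cv}, the Hessian of a pattern count is controlled by a Gowers norm. That norm
is in turn controlled by the densities of the set on polynomially many explicit subsets of
$[n]$.

\medskip
Below, $C$ and $c$ denote positive constants that depend only on the fixed parameters and may
change from line to line, and $n$ is large. Assumptions~\ref{a:weak} and \ref{a:cv} are in
force from Section~\ref{s:charts} through Proposition~\ref{p:ind}.

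\section{Relative Error of the Estimator}\label{s:error}

\begin{proposition}\label{p:error}
Suppose that $\pi(x)w(x)\le\widehat Zq(x)$ for all $x$, and that $\pi[w]\ge\widehat Z/A$. If
$N\ge12A\epsilon^{-2}\log(2/\delta)$, then $|\log\bar Z-\log\pi[w]|\le\epsilon$ with
probability at least $1-\delta$. The sampling version is exact and uses at most $A$ trials in
expectation.
\end{proposition}

\begin{proof}
The $R_i$ are independent, lie in $[0,1]$, and have mean $\pi[w]/\widehat Z\ge1/A$. By the
Chernoff bound, $|\bar Z/\pi[w]-1|\le\epsilon/2$ except with probability
$2e^{-N\epsilon^2/(12A)}$. A single trial proposes and accepts $x$ with probability
$\pi(x)w(x)/\widehat Z$, which gives the last claim.
\end{proof}

\section{Collective Variable Space}\label{s:charts}

The first lemma is the weak regularity argument of Frieze and Kannan \cite{FK99}, in the form
given for general test functions in \cite{TTV09}.

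\begin{lem}[Covering]\label{l:cover}
The charts cover $[0,1]^n$, and $M\le(nd)^C$. If $x,m\in K_z$, then
$|\theta(m^{(j)})-\theta(z)|_\infty\le\eta$ for $0\le j\le n$.
\end{lem}

\begin{proof}
Fix $x\in[0,1]^n$ and start from $z=0$. If $x\notin K_z$, choose $\vartheta\in\mathcal D$ with
$\ip\vartheta{x-z}>\eta n/4$. Since $|\vartheta|^2\le n$,
\[
\big|x-\clip(z+\tfrac\eta4\vartheta)\big|^2\le\big|x-z-\tfrac\eta4\vartheta\big|^2
<|x-z|^2-\frac{\eta^2n}{16}.
\]
As $|x|^2\le n$, this happens at most $16/\eta^2$ times. The remaining steps use $\vartheta=0$.
Counting the choices of $z$, $y$ and $s$ gives
\[
M\le(2nd+1)^{\lceil16/\eta^2\rceil}(2\sqrt n+3)^{r_0}(2n+1)^J.
\]
Finally, $m^{(j)}-z=(x-z)\one_{[j]}+(m-z)-(m-z)\one_{[j]}$. Each of the three terms has inner
product at most $\eta n/4$ in modulus with every $\theta_\mu$.
\end{proof}

Put $\bar\rho=2\lambda J\rho=1/(300b)$. The definitions of $G$, $\Lambda$, $F_\omega$ and
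$\Phi_\omega$ make sense for every $s\in[-2\lambda,2\lambda]^J$. For such $s$, the function $G$
satisfies Assumption~\ref{a:weak} with $b$ in place of $\beta$, and Assumption~\ref{a:cv} with
$\bar\rho$ in place of $\rho$. Writing $H=\nabla^2G(z)$, we also have
\begin{equation}\label{e:spectral}
\|H-\Lambda\|_{\op}\le\bar\rho,\qquad \|H-\Lambda\|_F\le b,\qquad
\Lambda\preceq bP^{\sT}P,\qquad \sum_i|\Lambda_{ii}|\le br .
\end{equation}
The last two bounds hold because $\Lambda$ is symmetric, has norm at most $b$, and has range in
the row space of $P$.

\begin{lem}[Concavity]\label{l:concave}
For every $s\in[-2\lambda,2\lambda]^J$, the function $F_\omega$ is strongly concave on $K_z$.
Its maximizer $m$ lies in $(0,1)^n$ and satisfies $\ip{\nabla F_\omega(m)}{x-m}\le0$ for all
$x\in K_z$.
\end{lem}

\begin{proof}
On $K_z$ we have $\nabla^2G\preceq\Lambda+2\bar\rho\,\mathrm{Id}$. Also
$\nabla^2I\succeq4\,\mathrm{Id}$ and $\nabla^2\log\psi=-bP^{\sT}P$. Hence
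$\nabla^2F_\omega\preceq-3\,\mathrm{Id}$.

The chart contains every point of the cube within $\ell_\infty$ distance $\eta/4$ of $z$, so it
meets $(0,1)^n$. From a boundary point of the cube towards a point of $(0,1)^n$, the directional
derivative of $-I$ is $+\infty$. Thus $m\in(0,1)^n$. The last claim is the first-order condition
for a maximum on a convex set.
\end{proof}

\section{Efficient Sampling Within a Window}\label{s:window}

\subsection{Main Result}

\begin{theorem}\label{t:window}
For every window $\omega=(z,y,s)$ and every $x\in K_z\cap\{0,1\}^n$,
\[
\pi(x)\,e^{G(x)}\,\psi(x)\le\exp\big(\Phi_\omega+br/2+9b^2\big)\,Q_\omega(x).
\]
\end{theorem}

\subsection{The Feedback Inequality}

The update of $\gamma$ in Algorithm~\ref{alg:feedback} is the Widrow--Hoff rule, and the energy
identity below comes from its worst-case analysis \cite{CLW96}. Rakhlin and Sridharan
\cite{RS17} develop the general link between such pathwise inequalities and martingale tail
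bounds.

\begin{lem}[Feedback]\label{l:feedback}
Let $m\in(0,1)^n$. Let $L(x)$ be any strictly lower triangular matrix whose $j$th column depends
only on $x_1,\dots,x_{j-1}$, and let $Q$ be the output law of Algorithm~\ref{alg:feedback}. For
every $x$ with $\|L(x)\|_{\op}\le1/2$,
\[
Q(x)\ge\xi_m(x)\exp\big(v^{\sT}Lv-\|L\|_F^2\big).
\]
\end{lem}

\begin{proof}
In this proof $a=(a_i)$ and $c=(c_i)$ are the vectors computed by the algorithm along $x$. Thus
$a=Lv$ and $\gamma_n=a-Lc$. Step $i$ tilts the Bernoulli law of mean $m_i$ by
$e^{(a_i+c_i)v_i}$. By Hoeffding's lemma, its normalizing constant is at most
$e^{(a_i+c_i)^2/8}$. Therefore
\begin{equation}\label{e:tilt}
\log\frac{Q(x)}{\xi_m(x)}\ge\ip{a+c}v-\frac{|a+c|^2}8
\ge v^{\sT}Lv+\ip cv-\frac{|a|^2+|c|^2}4 .
\end{equation}
The update gives $|\gamma_i|^2-|\gamma_{i-1}|^2=2(v_i-c_i)c_i+(v_i-c_i)^2|L_i|^2$. Sum over
$i$, and use $\frac12(v_i-c_i)^2\le1+c_i^2$ and $|L_i|^2\le1/4$:
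\[
\ip cv=\frac{|\gamma_n|^2}2+|c|^2-\frac12\sum_i(v_i-c_i)^2|L_i|^2
\ge\frac{|\gamma_n|^2}2+\frac34|c|^2-\|L\|_F^2 .
\]
Moreover $|a|^2\le2|\gamma_n|^2+2|Lc|^2\le2|\gamma_n|^2+|c|^2/2$. Hence
\[
\ip cv\ge\frac14|a|^2+\frac58|c|^2-\|L\|_F^2 .
\]
Substituting this into \eqref{e:tilt} proves the lemma.
\end{proof}

\subsection{Norm of the Residual Interaction}

The columns of \eqref{e:L} come from Hessians at different points, so its norm needs a separate
argument.

\begin{lem}\label{l:norm}
If $x\in K_z\cap\{0,1\}^n$, the matrix \eqref{e:L} satisfies $\|L\|_F\le3b$ and
$\|L\|_{\op}\le1/2$.
\end{lem}

\begin{proof}
Let $H^j=\nabla^2G(m^{(j-1)})$. By Lemma~\ref{l:cover}, $\|H^j-H\|_{\op}\le\bar\rho$ for all
$j$. Write $L=L'+L''$, where both matrices are strictly lower triangular and
\[
L'_{ij}=(H^j-H)_{ij},\qquad L''_{ij}=(H-\Lambda)_{ij}\qquad(i>j).
\]
The entries of $L'$ are at most $2b/n$ in modulus, and $\|L''\|_F\le b$. This gives the
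Frobenius bound. By \eqref{e:spectral} and Lemma~\ref{l:tri},
$\|L''\|_{\op}\le3\sqrt{\bar\rho b}<0.18$.

Let $B=\lceil(32b)^2\rceil$, and split $[n]$ into $B$ intervals of length at most $2n/B$. Let
$j_0$ be the first element of the interval containing $j$. We split $L'$ into three matrices.
\begin{enumerate}
\item The first keeps the entries with $i>j$ in the same interval. There are at most $n^2/B$ of
them, so its Frobenius norm is at most $2b/\sqrt B$.
\item The second has entries $(H^{j_0}-H)_{ij}$ for $i$ in a later interval than $j$. Each of
its $B$ groups of columns is a submatrix of some $H^{j_0}-H$, padded with zeros. Its operator
norm is therefore at most $\bar\rho\sqrt B$.
\item The third has entries $(H^j-H^{j_0})_{ij}$ for $i$ in a later interval than $j$. Such an
entry is at most $2b/n$ in modulus. It is also at most $\sum_l\|\partial_{ijl}G\|_\infty$, with
$l$ ranging over the interval of $j$. Summing the latter bound over $i$ gives at most
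$(2n/B)(b/n)=2b/B$. The squared Frobenius norm is thus at most
$n\cdot(2b/n)(2b/B)=4b^2/B$.
\end{enumerate}
Since $32b\le\sqrt B\le33b$, we obtain
$\|L'\|_{\op}\le4b/\sqrt B+\bar\rho\sqrt B\le0.125+0.11$. Adding the bound on $L''$ finishes
the proof.
\end{proof}

\subsection{Proof of Section Main Result}

Let $m=m_\omega$. By multilinearity,
\[
G(m^{(i)})-G(m^{(i-1)})=v_i\,\partial_iG(m^{(i-1)}),\qquad
\partial_iG(m^{(i-1)})=\partial_iG(m)+\sum_{j<i}v_j\,\partial_{ij}G(m^{(j-1)}).
\]
Summing over $i$ gives the exact expansion
\begin{equation}\label{e:expand}
G(x)=G(m)+\ip{\nabla G(m)}v+\sum_{i>j}\partial_{ij}G(m^{(j-1)})\,v_iv_j .
\end{equation}
By \eqref{e:L} and \eqref{e:spectral}, the last sum equals
\[
v^{\sT}Lv+\frac12v^{\sT}\Lambda v-\frac12\sum_i\Lambda_{ii}v_i^2
\le v^{\sT}Lv+\frac b2|Pv|^2+\frac{br}2 .
\]
Also $\log\psi(x)=\log\psi(m)+\ip{\nabla\log\psi(m)}v-\frac b2|Pv|^2$. Adding these relations
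to \eqref{e:lr},
\[
\log\frac{\pi(x)e^{G(x)}\psi(x)}{\xi_m(x)}
\le\Phi_\omega+\ip{\nabla F_\omega(m)}v+v^{\sT}Lv+\frac{br}2 .
\]
The inner product is non-positive by Lemma~\ref{l:concave}. Lemmas~\ref{l:feedback} and
\ref{l:norm} give $\xi_m(x)e^{v^{\sT}Lv}\le e^{9b^2}Q_\omega(x)$. \qed

\section{Analysis of Log-Lipschitz Observable}\label{s:LL}

\subsection{Main Result}

\begin{theorem}\label{t:LL}
Let $\bar h$ be any $2\lambda$-Lipschitz function, and let $\widehat Z$ be as in
Algorithm~\ref{alg:main}. Then $\pi(x)e^{\bar h(g(x))}\le\widehat Zq(x)$ for every
$x\in\{0,1\}^n$, and
\[
n^{-C}e^{V(\bar h)}\le\pi[e^{\bar h\circ g}]\le\widehat Z\le(nd)^Ce^{V(\bar h)} .
\]
\end{theorem}

\subsection{Choice of Tilt and Mass Near an Optimizer}

\begin{lem}[Choice of tilt]\label{l:tilt}
$\widehat V\le V(\bar h)+2b$.
\end{lem}

\begin{proof}
Fix $z,y,\nu$. The function $s\mapsto\Phi_{(z,y,s)}$ is a maximum of affine functions of $s$,
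because $K_z$ and $\psi$ do not depend on $s$. For $s$ in the box $[-2\lambda,2\lambda]^J$, the
maximizer $m_s$ is unique by Lemma~\ref{l:concave}. By Danskin's theorem the function is
differentiable at such $s$, with gradient $g(m_s)$.

Let $s^*$ minimize $\Phi_{(z,y,s)}-\ip s\nu$ over the box, and let $m=m_{s^*}$. The first-order
condition says that $s^*$ minimizes $\ip s{g(m)-\nu}$ over the box. Hence
$\ip{s^*}{g(m)-\nu}=-2\lambda|g(m)-\nu|_1$. Since $\psi\le1$,
\[
\bar h(\nu)-\ip{s^*}\nu+\Phi_{(z,y,s^*)}
\le\bar h(\nu)-2\lambda|g(m)-\nu|_1-I(m)\le\bar h(g(m))-I(m)\le V(\bar h).
\]
Rounding $s^*$ to $\mathcal S$ moves each coordinate by at most $\lambda/n$. As
$|g-\nu|_1\le3J\beta n$ on the cube, the left side changes by at most
$3\lambda J\beta\le2b$.
\end{proof}

\begin{lem}[Mass near an optimizer]\label{l:mass}
There is a constant $C_1$ such that, for every $2\lambda$-Lipschitz $\bar h$ and every $m$
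attaining $V(\bar h)$,
\[
\pi\big(|g(x)-g(m)|_1\le C_1\log n\big)\ge n^{-C}e^{-I(m)} .
\]
\end{lem}

\begin{proof}
The function $\bar h\circ g$ is $b$-Lipschitz in each coordinate. Optimality therefore forces
$m\in(0,1)^n$ and $|\partial_iI(m)|\le b$ for all $i$. Draw $x$ from $\xi_m$ and consider
\[
Y=\big(\ip{\nabla I(m)}v,\ \ip{\nabla g_1(m)}v,\dots,\ip{\nabla g_J(m)}v\big)\in\R^{J+1}.
\]
This is a sum of $n$ independent, centered, uniformly bounded vectors. By Lemma~\ref{l:ball},
\[
\xi_m(|Y|\le C\log n)\ge cn^{-(J+1)/2}.
\]

Apply the expansion \eqref{e:expand} to $g_\alpha$. The remainder
$\Delta_\alpha=g_\alpha(x)-g_\alpha(m)-\ip{\nabla g_\alpha(m)}v$ has the form $v^{\sT}Lv$, with
$L$ as in Lemma~\ref{l:feedback} and $\|L\|_F\le\beta$ for all $x$. Apply that lemma to
$\pm L/(2\beta)$ and sum over $x$. This gives
$\E_{\xi_m}e^{\pm\Delta_\alpha/(2\beta)}\le e^{1/4}$. By Markov's inequality,
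$\max_\alpha|\Delta_\alpha|\le C\log n$ outside an event of probability $n^{-J-1}$.

Both bounds thus hold on a set of $\xi_m$-measure at least $n^{-C}$. On that set
$|g(x)-g(m)|_1\le C_1\log n$, and \eqref{e:lr} gives $\pi(x)\ge n^{-C}e^{-I(m)}\xi_m(x)$.
\end{proof}

\subsection{Proof of Section Main Result}

Fix $x$, and choose a chart $K_z$ that contains it. Let $y$ and $\nu$ be the coordinatewise
nearest integer vectors to $Px$ and $g(x)$. They lie in the prescribed ranges, and
$\psi(x)\ge e^{-br/8}$. Let $s\in\mathcal S$ attain the minimum in the definition of
$\widehat V$ for this triple, and let $\omega=(z,y,s)$. Since $|g(x)-\nu|_1\le J/2$,
\[
\bar h(g(x))\le\bar h(\nu)-\ip s\nu+G(x)+2\lambda J .
\]
Theorem~\ref{t:window} now gives
\[
\pi(x)e^{\bar h(g(x))}\le e^{C_0}\exp\big(\bar h(\nu)-\ip s\nu+\Phi_\omega\big)Q_\omega(x)
\le e^{C_0+\widehat V}Q_\omega(x)\le\widehat Zq(x).
\]
Summing over $x$ gives $\pi[e^{\bar h\circ g}]\le\widehat Z$. Lemmas~\ref{l:cover} and
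\ref{l:tilt} give the upper bound on $\widehat Z$. On the event in Lemma~\ref{l:mass} we have
$\bar h(g(x))\ge\bar h(g(m))-2\lambda C_1\log n$, which gives the lower bound. \qed

\section{Analysis of Indicator Observable}\label{s:ind}

\subsection{Main Result}

\begin{proposition}\label{p:ind}
In the indicator case of Assumption~\ref{a:w}, we have $V(\bar h)=-\varphi(t)$ and
$\pi[w]\ge n^{-C}e^{-\varphi(t)}$.
\end{proposition}

\begin{proof}
For $\tau\le t+\sqrt n$, let $h_\tau=h-\lambda(\tau-u)_+$. Given $m$, put
$\tau'=\min\{\tau,u(g(m))\}$. Then
\[
I(m)-h_\tau(g(m))\ge\varphi(\tau')+\lambda(\tau-\tau')\ge\varphi(\tau).
\]
Equality holds when $m$ is a minimizer in the definition of $\varphi(\tau)$. So
$V(h_\tau)=-\varphi(\tau)$, and every such minimizer attains $V(h_\tau)$. The case $\tau=t$ is
the first claim.

Now take $\tau=t+C_1\log n$, and let $m$ be a minimizer for $\varphi(\tau)$. Apply
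Lemma~\ref{l:mass} to $h_\tau$ and $m$. On the event in that lemma, $u(g(x))\ge t$ and
$h(g(x))\ge h(g(m))-\lambda C_1\log n$. Hence $\pi[w]\ge n^{-C}e^{-\varphi(\tau)}$. Finally,
$\varphi(\tau)\le\varphi(t)+\lambda C_1\log n$.
\end{proof}

\subsection{Tails of Counting Polynomials}

For counting polynomials, the Lipschitz condition on $\varphi$ holds automatically away from
the ends of the range.

\begin{lem}\label{l:tails}
Let Assumption~\ref{a:weak} hold, let $h$ be $\lambda$-Lipschitz, and let $g_1$ be homogeneous
of degree $k\ge1$ with non-negative coefficients. Put $\Psi=I-h\circ g$ and fix $\kappa>0$. The
functions
\begin{align*}
\tau&\mapsto\min\{\Psi(m):g_1(m)\ge\tau\},&&\tau\le g_1(\one)-\kappa n/2,\\
\tau&\mapsto\min\{\Psi(m):g_1(m)\le\tau\},&&\tau\ge\kappa n/2,
\end{align*}
are finite and Lipschitz, with a constant depending only on $J,k,\beta,\lambda,p_0,\kappa$.
\end{lem}

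\begin{proof}
Both functions are monotone, and they are finite because $\one$ and $0$ are feasible,
respectively. It suffices to move a minimizer so that it meets a stricter constraint at
proportional cost. Recall that $h\circ g$ is $b$-Lipschitz in each coordinate.

\emph{Upper tail.} Let $m$ be a minimizer, and define $c_0$ by $\logit c_0=\logit p_0-b$. If
$m_i<c_0$, then raising $m_i$ decreases $\Psi$ and does not decrease $g_1$. Hence $m_i\ge c_0$
for all $i$. Follow the flow $\dot m=\one-m$. For almost every time,
\[
\dot\Psi\le\sum_i(1-m_i)\Big(\log\frac1{1-m_i}+\log\frac1{p_0}+b\Big)\le Cn .
\]
A monomial $\prod_{i\in S}m_i$ grows at rate at least
\[
c_0^{k-1}\sum_{i\in S}(1-m_i)\ge c_0^{k-1}\Big(1-\prod_{i\in S}m_i\Big).
\]
Thus $\dot g_1\ge c_0^{k-1}(g_1(\one)-g_1)\ge c_0^{k-1}\kappa n/2$ as long as $g_1$ is in the
stated range. The ratio $\dot\Psi/\dot g_1$ is bounded above, as required.

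\emph{Lower tail.} Follow the flow $\dot m=-m$. Then
\[
\dot\Psi\le\sum_im_i\Big(\log\frac1{m_i}+\log\frac1{p_0}+b\Big)\le Cn,
\]
while $\dot g_1=-kg_1\le-\kappa n/2$ in the stated range.
\end{proof}

\section{Constructing the Collective Variable Mapping}\label{s:cv}

\subsection{Main Result}

\begin{theorem}\label{t:cv}
Let $W\subseteq\mathbb Q^k$ be a linear pattern of finite complexity. Then $g_W$ satisfies
Assumption~\ref{a:weak} with $\beta=k^3$. For every $\rho>0$ there are $\eta>0$ and $C$ such
that, for all large $n$, one can compute in time $n^C$ vectors
$\theta_1,\dots,\theta_d\in\{0,1\}^n$ for which $g_W$ satisfies Assumption~\ref{a:cv}.
\end{theorem}

\subsection{Results from Higher-Order Fourier Analysis}

For $f:\Z/N\Z\to\R$ and $s\ge1$, the Gowers norm is defined by
\[
\|f\|_{U^{s}(\Z/N\Z)}^{2^s}=\E_{x,t_1,\dots,t_s}\prod_{S\subseteq[s]}f\Big(x+\sum_{i\in S}t_i\Big).
\]
A function on $[n]$ is extended by zero to $\Z/N\Z$ with $N\ge2^sn$, and one sets
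\[
\|f\|_{U^s[n]}=\|f\|_{U^s(\Z/N\Z)}\big/\|\one_{[n]}\|_{U^s(\Z/N\Z)}.
\]
This does not depend on $N$, and it is at least $\|f\|_{U^s(\Z/N\Z)}$. An $s$-step nilmanifold
is a quotient $\mathsf G/\Gamma$, where $\mathsf G$ is a connected, simply connected, $s$-step
nilpotent Lie group and $\Gamma$ is a discrete cocompact subgroup. We use three published
results.

\begin{enumerate}
\item[(F1)] \textbf{Generalized von Neumann inequality} \cite{GT10,GW10}. Let $N$ be prime and
$k\ge3$. Let $\ell_1,\dots,\ell_k$ be pairwise linearly independent linear forms on
$(\Z/N\Z)^D$. If $|f_i|\le1$ for all $i$, then
\[
\Big|\E_x\prod_if_i(\ell_i(x))\Big|\le\min_i\|f_i\|_{U^{k-1}(\Z/N\Z)} .
\]

\item[(F2)] \textbf{Inverse theorem} \cite{GTZ12}; see also \cite{LSS24}. For $s\ge1$ and
$\varepsilon>0$ there are a finite list of $s$-step nilmanifolds, each with a smooth Riemannian
metric, and constants $C_*,c_*>0$ with the following property. Suppose $f:[n]\to[-1,1]$ and
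$\|f\|_{U^{s+1}[n]}\ge\varepsilon$. Then there are $\mathsf G/\Gamma$ in the list, elements
$\mathsf a,\mathsf a'\in\mathsf G$, and a $C_*$-Lipschitz function
$\mathsf F:\mathsf G/\Gamma\to\mathbb C$ with $|\mathsf F|\le1$, such that
\[
\Big|\frac1n\sum_{j\in[n]}f(j)\,\mathsf F(\mathsf a^j\mathsf a'\Gamma)\Big|\ge c_* .
\]

\item[(F3)] \textbf{Mal'cev coordinates} \cite[Sections 2 and 6, Appendix A]{GT12}. For an
$s$-step nilmanifold of dimension $e$, there is a basis $\mathsf X_1,\dots,\mathsf X_e$ of the
Lie algebra such that
\[
\iota(t)=\exp(t_1\mathsf X_1)\cdots\exp(t_e\mathsf X_e)
\]
is a diffeomorphism $\R^e\to\mathsf G$ taking $\Z^e$ onto $\Gamma$. In these coordinates,
multiplication and inversion are polynomial maps with rational coefficients, and each set
$\{t_1=\dots=t_i=0\}$ is a normal subgroup. There are also integers $s_1,\dots,s_e\le s$ such
that the sequences $\Z\to\mathsf G$ whose $i$th coordinate is a real polynomial of degree at
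most $s_i$, for every $i$, form a group $\mathcal P$ under pointwise multiplication. This group
contains every sequence $j\mapsto\mathsf a^j\mathsf a'$.
\end{enumerate}

\subsection{A Polynomial List of Test Sets}

That nilsequences of bounded complexity can be discretized is a known principle; compare
\cite{BGSZ20}. We need a list that can be computed, so we give the argument.

\begin{lem}\label{l:list}
Fix $s\ge1$ and $\varepsilon>0$. There are $\eta>0$ and $C$ such that, for large $n$, one can
compute in time $n^C$ sets $E_1,\dots,E_d\subseteq[n]$ with the following property. If
$f:[n]\to[-1,1]$ and $|\sum_{j\in E_\mu}f(j)|\le\eta n$ for all $\mu$, then
$\|f\|_{U^{s+1}[n]}<\varepsilon$.
\end{lem}

\begin{proof}
Consider one nilmanifold from (F2). By the normality in (F3), right multiplication by
$\exp(\tau\mathsf X_i)$ leaves the first $i-1$ coordinates unchanged and adds $\tau$ to the
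$i$th. Applying this for $i=1,\dots,e$ in turn has two consequences.

First, each coset in $\mathsf G/\Gamma$ has a unique representative with coordinates in
$[0,1)^e$. For a rational point, it is found by $O(1)$ rational operations and integer parts.

Second, let $j\mapsto\iota(t(j))$ belong to $\mathcal P$, and expand each $t_i(j)$ in the basis
$\binom j0,\dots,\binom j{s_i}$. Multiply on the right by $\exp(\tau(j)\mathsf X_i)$, where
$\tau(j)$ is an integer combination of the same binomials. This multiplier lies in $\mathcal P$
and takes values in $\Gamma$. Choosing $\tau$ suitably for $i=1,\dots,e$ in turn, we bring all
coefficients into $[0,1)$ without changing the cosets $\iota(t(j))\Gamma$.

Now round these coefficients down to multiples of $n^{-A}$, where $A$ is a large integer, and
call the result $t'(j)$. For $j\in[n]$, both $t(j)$ and $t'(j)$ are $O(n^s)$, and their
difference is $O(n^{s-A})$. The coordinates of $\iota(t')\iota(t)^{-1}$ are polynomials in
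$(t,t')$ that vanish when $t=t'$. Hence they are $O(1/n)$ if $A$ is a large enough constant.
Since $\mathsf G/\Gamma$ is compact, the distance between $\iota(t'(j))\Gamma$ and
$\iota(t(j))\Gamma$ tends to zero, uniformly in $j\in[n]$ and in the sequence.

Partition $[0,1)^e$ into $B^e$ equal boxes. Take the constant $B$ so large that the image of
each box in $\mathsf G/\Gamma$ has diameter at most $c_*/(4C_*)$. Our list consists of the sets
\[
\{j\in[n]:\text{the representative of }\iota(t'(j))\Gamma\text{ lies in the box }\mathcal B\},
\]
over all nilmanifolds in (F2), all rounded coefficient vectors, and all boxes $\mathcal B$. It
has $n^{O(1)}$ members and is computable in time $n^{O(1)}$.

Suppose that $\|f\|_{U^{s+1}[n]}\ge\varepsilon$, and take the correlation given by (F2).
Rounding the sequence loses at most $c_*/4$ for large $n$. Replacing $\mathsf F$ on each box by
one of its values there loses at most $c_*/4$ more. So one of the $B^e$ resulting sets $E$ has
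$|\sum_{j\in E}f(j)|\ge c_*n/(2B^e)$. Choose $\eta$ smaller than all of the finitely many
constants $c_*/(2B^e)$.
\end{proof}

\subsection{Proof of Section Main Result}

An affine subspace of $\mathbb Q^k$ of dimension $D'$ projects injectively onto some $D'$
coordinates, so it contains at most $n^{D'}$ points of $[n]^k$. By finite complexity,
prescribing one coordinate of a point of $W$ leaves dimension $D-1$, and prescribing two leaves
dimension $D-2$. Thus the four quantities in Assumption~\ref{a:weak} are at most $n$, $k$,
$k^2/n$ and $k^3/n$. Similarly, at most $k^2n^{D-1}$ points of $W\cap[n]^k$ have a repeated
coordinate.

If $k\le2$, the Hessian is constant and any CV map works. Let $k\ge3$. Take $z,z'\in[0,1]^n$,
and put
\[
X=\nabla^2g_W(z)-\nabla^2g_W(z').
\]
Let $f,f'\in[-1,1]^n$. Expand $f^{\sT}Xf'$ by replacing $z$ with $z'$ in one factor at a time.
Up to an error $O(1)$ from repeated coordinates, the result is a sum of at most $k^3$ terms
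\begin{equation}\label{e:form}
n^{1-D}\sum_{(i_1,\dots,i_k)\in W\cap[n]^k}f_1(i_1)\cdots f_k(i_k),
\end{equation}
where all $|f_a|\le1$ and one of the $f_a$ equals $z-z'$.

Fix integer equations for $W$ and a basis of $W$ consisting of integer vectors. Let $N$ be a
prime between $C'n$ and $2C'n$, with $C'$ a large constant. A point of $[n]^k$ satisfies the
equations modulo $N$ only if it satisfies them over $\Z$. For large $N$, the basis parametrizes
the solutions modulo $N$ bijectively, through pairwise independent linear forms on
$(\Z/N\Z)^D$. By (F1), the modulus of \eqref{e:form} is at most
$n^{1-D}N^D\|z-z'\|_{U^{k-1}[n]}$. Hence
\[
\sup_{f,f'\in[-1,1]^n}|f^{\sT}Xf'|\le Cn\big(\|z-z'\|_{U^{k-1}[n]}+1/n\big).
\]
The matrix $X$ is symmetric, and its entries are at most $\beta/n$ in modulus. Therefore
\[
\|X\|_{\op}^4\le\tr X^4=\sum_{i,l}X_{li}\sum_{j,j'}X_{ij}X_{jj'}X_{j'l}
\le n^2\Big(\frac\beta n\Big)^3\sup_{f,f'}|f^{\sT}Xf'|
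\le C\big(\|z-z'\|_{U^{k-1}[n]}+1/n\big).
\]
Apply Lemma~\ref{l:list} with $s=k-2$ and $\varepsilon=\rho^4/(2C)$, and set
$\theta_\mu=\one_{E_\mu}$. For large $n$, the bound $|\theta(z)-\theta(z')|_\infty\le\eta$
then implies $\|X\|_{\op}\le\rho$. \qed

\section{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{t:general}]
In both cases of Assumption~\ref{a:w}, Theorem~\ref{t:LL} and Proposition~\ref{p:ind} give
\[
\pi w\le\widehat Zq,\qquad n^{-C}e^{V_w}\le\pi[w]\le\widehat Z\le(nd)^Ce^{V_w}.
\]
This proves the first conclusion, and shows that Proposition~\ref{p:error} applies with
$A=(nd)^{C}$. There are at most $(nd)^C$ windows, and each requires one concave maximization
over a polytope with $O(nd)$ constraints. Computing $\widehat V$, drawing from $q$, and
evaluating $q$ each take time $(nd)^C$. The other two conclusions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:patterns}]
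By Theorem~\ref{t:cv}, Assumption~\ref{a:weak} holds with $\beta$ equal to the cube of the
largest pattern length. For the upper tail take $u(\nu)=\nu_1$. For the lower tail take
$u(\nu)=-\nu_1$ and the threshold $-t$. Since $\sqrt n\le\kappa n/2$ for large $n$,
Lemma~\ref{l:tails} gives Assumption~\ref{a:w} with some constant
$\lambda'\ge\max\{\lambda,1\}$. For $w=e^{h\circ g}$, that assumption is immediate.

Define $\rho$ by \eqref{e:const} using $\lambda'$, and apply Theorem~\ref{t:cv} to each
pattern. The union of the resulting lists, with the smallest of the values of $\eta$, satisfies
Assumption~\ref{a:cv} and has $d\le n^C$. Now apply Theorem~\ref{t:general}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:memory}]
For $z\in[0,1]^n$, let $o_\mu(z)=\ip{\theta_\mu}{2z-\one}/n$ and
$\mathcal H(z)=n\sum_\mu o_\mu(z)^k$. By hypothesis, every partial derivative of $\mathcal H$
of order $j\le3$ is at most $(2k)^jBn^{1-j}$ in modulus on the cube. Let $g$ be the multilinear
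polynomial that agrees with $\mathcal H$ on $\{0,1\}^n$. For distinct indices $i_1,\dots,i_j$,
\[
\partial_{i_1\cdots i_j}g(z)=\E\,\partial_{i_1\cdots i_j}\mathcal H(\tilde z).
\]
Here $\tilde z$ has independent coordinates, uniform on $[0,1]$ at these indices and Bernoulli
with mean $z_l$ at every other index $l$. This gives Assumption~\ref{a:weak}.

For all $z,z'$ in the cube, the hypothesis also gives
\[
|\partial_{ij}\mathcal H(z)-\partial_{ij}\mathcal H(z')|
\le\frac{4k^2}n\sum_\mu|o_\mu(z)^{k-2}-o_\mu(z')^{k-2}|
\le\frac{8k^3B}n\max_\mu|o_\mu(z)-o_\mu(z')| .
\]
By Hoeffding's inequality, $\E\max_\mu|o_\mu(\tilde z)-o_\mu(z)|\le C\sqrt{\log(2d)/n}=o(1)$.
So if $|\theta(z)-\theta(z')|_\infty\le\eta$, every entry of $\nabla^2g(z)-\nabla^2g(z')$ is at
most $C(\eta+o(1))/n$ in modulus. Assumption~\ref{a:cv} follows for a small constant $\eta$.
Apply Theorem~\ref{t:general} with $p_i=1/2$ and $h(\nu)=\lambda\nu$. The finitely many small
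values of $n$ are handled by enumeration.
\end{proof}

\begin{thebibliography}{BGSZ20}\small

\bibitem[BHLN15]{BHLN15} S.~Bhamidi, J.~Hannig, C.~Y.~Lee and J.~Nolen. The importance sampling
technique for understanding rare events in Erd\H os--R\'enyi random graphs.
\emph{Electron. J. Probab.} 20 (2015).

\bibitem[BGSZ20]{BGSZ20} B.~B.~Bhattacharya, S.~Ganguly, X.~Shao and Y.~Zhao. Upper tail large
deviations for arithmetic progressions in a random set. \emph{Int. Math. Res. Not.} (2020).

\bibitem[BG20]{BG20} J.~Bri\"et and S.~Gopi. Gaussian width bounds with applications to
arithmetic progressions in random settings. \emph{Int. Math. Res. Not.} (2020).

\bibitem[CLW96]{CLW96} N.~Cesa-Bianchi, P.~Long and M.~Warmuth. Worst-case quadratic loss bounds
for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Netw.} 7
(1996).

\bibitem[CD16]{CD16} S.~Chatterjee and A.~Dembo. Nonlinear large deviations. \emph{Adv. Math.}
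299 (2016).

\bibitem[CoD20]{CoD20} N.~Cook and A.~Dembo. Large deviations of subgraph counts for sparse
Erd\H os--R\'enyi graphs. \emph{Adv. Math.} 373 (2020).

\bibitem[Eld18]{Eld18} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev
inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28 (2018).

\bibitem[Eld20]{Eld20} R.~Eldan. Taming correlations through entropy-efficient measure
decompositions with applications to mean-field approximation. \emph{Probab. Theory Related
Fields} 176 (2020).

\bibitem[FK99]{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications.
\emph{Combinatorica} 19 (1999).

\bibitem[GK70]{GK70} I.~Gohberg and M.~Krein. \emph{Theory and Applications of Volterra
Operators in Hilbert Space}. AMS, 1970.

\bibitem[GW10]{GW10} W.~T.~Gowers and J.~Wolf. The true complexity of a system of linear
equations. \emph{Proc. Lond. Math. Soc.} 100 (2010).

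\bibitem[GT10]{GT10} B.~Green and T.~Tao. Linear equations in primes. \emph{Ann. of Math.} 171
(2010).

\bibitem[GT12]{GT12} B.~Green and T.~Tao. The quantitative behaviour of polynomial orbits on
nilmanifolds. \emph{Ann. of Math.} 175 (2012).

\bibitem[GTZ12]{GTZ12} B.~Green, T.~Tao and T.~Ziegler. An inverse theorem for the Gowers
$U^{s+1}[N]$-norm. \emph{Ann. of Math.} 176 (2012).

\bibitem[HMS22]{HMS22} M.~Harel, F.~Mousset and W.~Samotij. Upper tails via high moments and
entropic stability. \emph{Duke Math. J.} 171 (2022).

\bibitem[JKM18]{JKM18} V.~Jain, F.~Koehler and E.~Mossel. The mean-field approximation:
information inequalities, algorithms, and complexity. \emph{COLT}, 2018.

\bibitem[JPPS24]{JPPS24} M.~Jenssen, W.~Perkins, A.~Potukuchi and M.~Simkin. Sampling and
counting triangle-free graphs near the critical density. arXiv:2410.22951.

\bibitem[KLR22]{KLR22} F.~Koehler, H.~Lee and A.~Risteski. Sampling approximately low-rank Ising
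models: MCMC meets variational methods. \emph{COLT}, 2022.

\bibitem[KS23]{KS23} G.~Kozma and W.~Samotij. Lower tails via relative entropy. \emph{Ann.
Probab.} 51 (2023).

\bibitem[KH16]{KH16} D.~Krotov and J.~Hopfield. Dense associative memory for pattern
recognition. \emph{NeurIPS}, 2016.

\bibitem[LSW26]{LSW26} H.~Lee, M.~Santana-Gijzen and J.~Weare. Sampling with collective
variables: Relative error analysis for umbrella sampling under general conditions.
arXiv:2610.18717.

\bibitem[LSS24]{LSS24} J.~Leng, A.~Sah and M.~Sawhney. Quasipolynomial bounds on the inverse
theorem for the Gowers $U^{s+1}[N]$-norm. arXiv:2402.17995.

\bibitem[LPY26]{LPY26} J.~Lintott, W.~Perkins and C.~Yap. Local large deviations for triangles
in sparse random graphs. arXiv:2609.21890.

\bibitem[RS17]{RS17} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and
deterministic regret inequalities. \emph{COLT}, 2017.

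\bibitem[SB90]{SB90} J.~Sadowsky and J.~Bucklew. On large deviations theory and asymptotically
efficient Monte Carlo estimation. \emph{IEEE Trans. Inform. Theory} 36 (1990).

\bibitem[TVWD16]{TVWD16} E.~Thiede, B.~Van Koten, J.~Weare and A.~Dinner. Eigenvector method for
umbrella sampling enables error analysis. \emph{J. Chem. Phys.} 145 (2016).

\bibitem[TV77]{TV77} G.~Torrie and J.~Valleau. Nonphysical sampling distributions in Monte Carlo
free-energy estimation: umbrella sampling. \emph{J. Comput. Phys.} 23 (1977).

\bibitem[TTV09]{TTV09} L.~Trevisan, M.~Tulsiani and S.~Vadhan. Regularity, boosting, and
efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.

\end{thebibliography}

\appendix
\section{Appendix}

The first lemma follows from the classical boundedness of triangular truncation on Schatten
classes \cite{GK70}. We include the short proof of the case we need.

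\begin{lem}[Triangular truncation]\label{l:tri}
If $T$ is the strictly lower triangular part of a real symmetric matrix $A$, then
$\|T\|_{\op}\le3(\|A\|_{\op}\|A\|_F)^{1/2}$.
\end{lem}

\begin{proof}
Let $A_0=T+T^{\sT}$ and $S=T-T^{\sT}$, and let $\|\cdot\|_4$ be the Schatten norm. Since
$A_0+S=2T$ is nilpotent, $\tr(A_0+S)^4=0$. Terms with an odd number of factors $S$ have trace
zero, by transposition. So
\[
\|A_0\|_4^4+4\tr(A_0^2S^2)+2\tr(A_0SA_0S)+\|S\|_4^4=0 .
\]
H\"older's inequality gives $\|S\|_4^4\le6\|A_0\|_4^2\|S\|_4^2$. Hence
$\|T\|_{\op}\le\frac{1+\sqrt6}2\|A_0\|_4\le2\|A_0\|_4$. Finally, $A_0$ is $A$ with its diagonal
removed, so $\|A_0\|_4^2\le\|A_0\|_{\op}\|A_0\|_F\le2\|A\|_{\op}\|A\|_F$.
\end{proof}

\begin{lem}[Small balls]\label{l:ball}
Let $Y$ be a sum of $n\ge3$ independent centered random vectors in $\R^\ell$, each of norm at
most $1$. Then $\mathbb P(|Y|\le C\log n)\ge cn^{-\ell/2}$, where $C$ and $c$ depend only on
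$\ell$.
\end{lem}

\begin{proof}
Let $\chi$ be the characteristic function of $Y$, and let
$\sigma^2(\zeta)=\Var\ip\zeta Y=\zeta^{\sT}\Sigma\zeta$. For each summand of $\ip\zeta Y$, the
third absolute moment is at most $|\zeta|$ times the variance. Expanding the logarithm of each
factor of $\chi$ therefore gives
\[
\chi(\zeta)=\exp\big(-\tfrac12\sigma^2(\zeta)(1+O(|\zeta|))\big)
\]
for $|\zeta|$ below an absolute constant. Hence, for small $\varepsilon$ and
$|\zeta|\le\varepsilon$,
\[
|\chi(\zeta)-e^{-\sigma^2(\zeta)/2}|\le C\varepsilon\,e^{-\sigma^2(\zeta)/4}.
\]

Let $\zeta\sim N(0,R^{-2}\mathrm{Id})$, with $R^2=A\log n$ and $A\ge1$. Then
\[
\E e^{-\sigma^2(\zeta)/2}=\det(\mathrm{Id}+\Sigma/R^2)^{-1/2}\ge(1+n)^{-\ell/2},\qquad
\E e^{-\sigma^2(\zeta)/4}\le2^{\ell/2}\,\E e^{-\sigma^2(\zeta)/2}.
\]
Choose $\varepsilon$ with $C\varepsilon2^{\ell/2}\le1/2$. Then choose $A$ so that
$\mathbb P(|\zeta|>\varepsilon)\le\frac18(1+n)^{-\ell/2}$. We obtain
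\[
\E e^{-|Y|^2/(2R^2)}=\E\chi(\zeta)
\ge\tfrac12\E e^{-\sigma^2(\zeta)/2}-2\,\mathbb P(|\zeta|>\varepsilon)
\ge\tfrac14(1+n)^{-\ell/2}.
\]
The event $|Y|>C\log n$ contributes at most $n^{-C^2/(2A)}$ to the left side. Taking $C$ large
proves the lemma.
\end{proof}

\end{document}
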